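\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Conditioning of Randomized Matrix Products:\\
a Short Proof with the Best Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian multiplier rarely makes the smallest positive singular value
of a matrix much smaller. Pan and Qian quantified this property and used
it to support Gaussian elimination with no pivoting and low-rank
approximation. Their proof rests on a theorem of Sankar, Spielman and
Teng and inherits its numerically optimized constant $2.35$. We give a
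short self-contained proof that has no parameter to optimize. It comes
down to the fact that a nonzero trigonometric polynomial of degree two
has at most four zeros per period. It covers all sizes, ranks, means and
shifts, and it yields the best constant $1$, which was earlier obtained
by means of stochastic calculus.
\end{abstract}

\paragraph{\bf 2020 Math. Subject Classification:}
60B20, 15A12, 15A18, 65F35

\paragraph{\bf Key Words:}
Gaussian multipliers, Smallest singular value, Level crossings, GENP,
Low-rank approximation


\section{Introduction}\label{sintro}

Random multipliers can replace pivoting in Gaussian elimination and can
reveal the leading singular spaces of a matrix. Pan and Qian \cite{PQ12}
derive both applications from one estimate, their Theorem 4.1. We prove
that estimate in a stronger form, using only textbook facts of linear
algebra and probability.

\subsection{The estimate for randomized products}\label{sest}

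Let $M\neq O$ be a fixed $m\times n$ matrix. Let $H$ be an $n\times r$
matrix of independent Gaussian entries having variance $\sigma^2$ and
arbitrary means, and write $l=\min\{r,\rank(M)\}$. The theorem of Pan
and Qian states that
\begin{equation}\label{eqmain}
\Prob\{1/\|(MH)^+\|\le y\}\le c\,y\sqrt l\,\|M^+\|/\sigma
\quad\text{for all } y\ge 0,
\end{equation}
where $c=2.35$, and likewise for a multiplier on the left. Our Theorem
\ref{thprod} gives $c=1$.

\subsection{A proof by counting level crossings}\label{sidea}

A single matrix inequality reduces (\ref{eqmain}) to the case where $M=I$
and $H$ is square. In that case we move one column of the matrix, taken
in a random basis, around an ellipse in a way that preserves the
distribution of the matrix. The smallest singular value crosses almost
every level at most four times per revolution. Hence it travels a
distance of at most $4y$ inside the interval $[0,y]$. Its mean speed is
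an explicit number of order $1/\sqrt l$, whatever the current matrix.
So the mean fraction of time it spends in $[0,y]$, which is the
probability we seek, is at most of order $y\sqrt l$. Section \ref{sgauss}
makes this outline precise.

\subsection{Related work}\label{srel}

The simplest earlier proof of (\ref{eqmain}) that we know of has three
stages.
\begin{enumerate}
\item The SVD of $M$, three lemmas and a passage to submatrices reduce
the claim to a square shifted Gaussian matrix $A$
\cite[Sections 3 and 4]{PQ12}. The paper \cite{PQY15} develops the
applications further.
\item For a fixed vector ${\bf v}$, the tail of $\|A^{-1}{\bf v}\|$ is
bounded through the distance from a row to the span of the other rows
\cite[Lemmas 3.2 and A.2]{SST06}.
\item For a random unit vector ${\bf v}$, the norm $\|A^{-1}\|$ is
compared with $\|A^{-1}{\bf v}\|$ on the event that one coordinate of
${\bf v}$ exceeds a threshold. Spherical tails are compared with Gaussian
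ones, and the threshold is tuned by evaluating the error function
numerically \cite[Theorem 3.3 and Lemma B.1]{SST06}.
\end{enumerate}
That proof is elementary too, and a Gaussian vector ${\bf v}$ removes its
need for Lemma B.1, although not for the threshold and its tuning. We
keep the idea of Stage 1 but shorten it to inequality (\ref{eqred}).
We replace Stages 2 and 3 by a count of zeros and a first moment, joined
by Fatou's lemma. No inverse matrix, auxiliary tail bound, threshold or
numerical evaluation occurs, and no constant factor is lost.

For square matrices and $M=I$ the constant $1$ is known. Edelman
\cite{E88} obtained it in the centered case from the joint density of the
singular values. Its extension to all shifts was
\cite[Conjecture 1]{SST06}. Banks, Kulkarni, Mukherjee and Srivastava
\cite[Proposition 2.5]{BKMS21} proved the conjecture by combining
Edelman's result with a real version of \'Sniady's coupling \cite{S02}
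of systems of stochastic differential equations. We use neither
ingredient. Our contribution is the proof, not the value of the constant.
For estimates that depend on the shift, a different question, see
\cite{HSW26}.

We borrow three ideas. Rotating a Gaussian vector against an independent
copy and counting the zeros of the resulting trigonometric polynomial is
Kane's method for polynomial threshold functions \cite[Section 2]{K11}.
The relation among crossings, speed and density goes back to Kac
\cite{K43} and Rice \cite{R45}. Averaging over a random direction in
order to get the factor $\sqrt l$ comes from \cite{SST06}. What we add is
to rotate a single column, which keeps the degree equal to two in every
dimension. We have not seen this argument applied to singular values.
Aizenman, Peled, Schenker, Shamis and Sodin \cite[Lemma 2.1]{APSSS17}
also exploit quadratic dependence on one column, for symmetric matrices.
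They use Fourier analysis and leave the constant unspecified.

\subsection{Organization of the paper and selective reading}\label{sorg}

Section \ref{sdef} lists notation and the standard facts we use. The whole
proof consists of Lemma \ref{ledesc} and Theorems \ref{thsq} and
\ref{thprod}, and an expert can read just these. Corollaries \ref{coblk}
and \ref{colra} cover the two applications. Appendix \ref{sall} extends
the count to all singular values and is not used elsewhere.


\section{Definitions and basic results}\label{sdef}

All matrices are real. We write $a_+=\max\{a,0\}$, and $\Prob$ and $\E$
denote probability and expectation.

\subsection{Norms, singular values and generalized inverse}

$\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a
matrix. The singular values of $A$ are
$\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, padded with zeros. For an
$n\times n$ matrix, $\sigma_n(A)=\min_{\|{\bf v}\|=1}\|A{\bf v}\|$.
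The minimax principle gives
\begin{equation}\label{eqsv}
\sigma_j(XAY)\le\|X\|\,\sigma_j(A)\,\|Y\|,\qquad
|\sigma_j(A)-\sigma_j(B)|\le\|A-B\|
\end{equation}
(cf. \cite[Theorem 3.3.16]{HJ91}). If $M$ has rank $\rho>0$, then its
Moore--Penrose inverse satisfies $\|M^+\|=1/\sigma_\rho(M)$, and $M^+M$
is the orthogonal projector onto the range of $M^T$.

\subsection{Determinants and trigonometric polynomials}

For every square matrix $C$, with adjugate $\adj(C)$, we have
\begin{equation}\label{eqdet}
\det(C+{\bf a}{\bf a}^T)=\det C+{\bf a}^T\adj(C)\,{\bf a}.
\end{equation}
If $q(\theta)$ is a polynomial of degree at most two in $\cos\theta$ and
$\sin\theta$, then $e^{2i\theta}q(\theta)$ is a polynomial of degree at
most four in $e^{i\theta}$. So either $q$ vanishes identically or it has
at most four zeros in $[0,2\pi)$, counted with multiplicity.

\subsection{Gaussian random matrices}\label{sgdef}

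We write $G\in\mathcal G_{\mu,\sigma}^{m\times n}$ if the $m\times n$
matrix $G$ has independent Gaussian entries with mean $\mu$ and standard
deviation $\sigma>0$. For $\mu=0$ and $\sigma=1$ we call it
{\em standard Gaussian}. Let $Z$ be standard Gaussian. Computing
covariances shows that so is $T^TZJ$ for fixed matrices $T$ and $J$ with
orthonormal columns, and that $Z{\bf w}$ is independent of
$Z(I-{\bf w}{\bf w}^T)$ for a fixed unit vector ${\bf w}$. A nonzero
polynomial in the entries of $Z$ is nonzero almost surely. A standard
Gaussian vector ${\bf g}\in\mathbb R^n$ satisfies
$\E\|{\bf g}\|\le\sqrt n$ and $\E|{\bf w}^T{\bf g}|=\sqrt{2/\pi}$.


\section{Conditioning of shifted Gaussian matrices}\label{sgauss}

Our only lemma is deterministic. It bounds the total descent of the
smallest singular value below a level $y$ when one column goes around an
ellipse.

\begin{lemma}\label{ledesc}
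Suppose $A\in\mathbb R^{n\times n}$,
${\bf z},{\bf h},{\bf w}\in\mathbb R^n$, $\|{\bf w}\|=1$, $y\ge0$, and
$\delta=2\pi/N$ for a positive integer $N$. Write
\begin{equation}\label{eqpath}
{\bf z}_\theta={\bf z}\cos\theta+{\bf h}\sin\theta,\qquad
A_\theta=A+({\bf z}_\theta-{\bf z}){\bf w}^T,
\end{equation}
and $f(\theta)=\min\{\sigma_n(A_\theta),y\}$. Then
\begin{equation}\label{eqdesc}
\sum_{k=0}^{N-1}\big(f(k\delta)-f(k\delta+\delta)\big)_+\le 2y.
\end{equation}
\end{lemma}

\begin{proof}
Let $t\in(0,y)$ differ from the singular values of $A=A_0$. We have
$$A_\theta A_\theta^T-t^2I=C+(A_\theta{\bf w})(A_\theta{\bf w})^T,$$
where $C=A(I-{\bf w}{\bf w}^T)A^T-t^2I$ does not depend on $\theta$.
By (\ref{eqdet}) the determinant of this matrix has degree at most two in
$\cos\theta$ and $\sin\theta$, and it is nonzero at $\theta=0$. Hence the
continuous function $f$ takes the value $t$ at most four times in
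$[0,2\pi)$. By the intermediate value theorem, $t$ lies in at most four
of the $N$ open intervals with endpoints $f(k\delta)$ and
$f(k\delta+\delta)$. These intervals lie in $(0,y)$, and so their total
length is at most $4y$. The descents make up half of it because
$f(2\pi)=f(0)$.
\end{proof}

\begin{theorem}\label{thsq}
Suppose $B\in\mathbb R^{n\times n}$, $Z\in\mathcal G_{0,1}^{n\times n}$,
$A=B+Z$, and $y\ge0$. Then $\Prob\{\sigma_n(A)\le y\}\le y\sqrt n$.
\end{theorem}

\begin{proof}
Let ${\bf g},{\bf h}\in\mathbb R^n$ be standard Gaussian vectors,
independent of each other and of $Z$. Apply Lemma \ref{ledesc} for
${\bf w}={\bf g}/\|{\bf g}\|$ and ${\bf z}=Z{\bf w}$, and write
$$D_N=\|{\bf g}\|\,\big(f(0)-f(\delta)\big)_+/\delta .$$

First fix ${\bf g}$. Then ${\bf z}$, ${\bf h}$ and $A-{\bf z}{\bf w}^T$
are independent. For every $\theta$ the jointly Gaussian vectors
${\bf z}_\theta$ and ${\bf z}_{\theta+\delta}$ are standard and have
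cross-covariance $(\cos\delta)I$. So the distribution of the pair
$(A_\theta,A_{\theta+\delta})$ does not depend on $\theta$, and the $N$
terms of (\ref{eqdesc}) have a common mean, at most $2y/N=y\delta/\pi$.
Averaging over ${\bf g}$ gives
\begin{equation}\label{equp}
\E D_N\le y\,\E\|{\bf g}\|/\pi\le y\sqrt n/\pi .
\end{equation}

Now instead fix $Z$ such that $0<\sigma_n(A)\le y$, and choose unit
vectors ${\bf u}$ and ${\bf v}$ with $A{\bf v}=\sigma_n(A){\bf u}$.
Then $f(0)=\sigma_n(A)$, whereas for all ${\bf g}\ne{\bf 0}$ and
${\bf h}$,
$$f(\delta)\le\|A_\delta{\bf v}\|
=\sigma_n(A)+\delta\,({\bf v}^T{\bf w})({\bf u}^T{\bf h})+O(\delta^2)
\quad\text{as }\delta\to0 .$$
Therefore
$\liminf_N D_N\ge\big(-({\bf v}^T{\bf g})({\bf u}^T{\bf h})\big)_+$.
By symmetry the right-hand side has mean
$\frac12\,\E|{\bf v}^T{\bf g}|\;\E|{\bf u}^T{\bf h}|=1/\pi$ over
${\bf g}$ and ${\bf h}$. Integrate over $Z$, recall that $\det A\neq0$
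almost surely, and apply Fatou's lemma and (\ref{equp}):
\[
\Prob\{\sigma_n(A)\le y\}/\pi\le\E\liminf_N D_N
\le\liminf_N\E D_N\le y\sqrt n/\pi .\qedhere
\]
\end{proof}

\begin{remark}\label{resharp}
The bound cannot be multiplied by any constant less than $1$. Indeed, for
$B=O$ Edelman \cite{E88} showed that
$\Prob\{\sqrt n\,\sigma_n(A)\le t\}\to1-e^{-t-t^2/2}$ as $n\to\infty$,
and this limit is $t+O(t^3)$ as $t\to0$.
\end{remark}


\section{Conditioning of randomized matrix products and of their leading
blocks}\label{sprod}

The next theorem is \cite[Theorem 4.1]{PQ12} with $1$ in place of $2.35$.
The assumption $M\ne O$ is implicit there, since otherwise $1/\|P^+\|$
is undefined.

\begin{theorem}\label{thprod}
Suppose $O\neq M\in\mathbb R^{m\times n}$, $G=G'+U$ and $H=H'+V$, where
$G'\in\mathcal G_{\mu,\sigma}^{r\times m}$,
$H'\in\mathcal G_{\mu,\sigma}^{n\times r}$, and the matrices $U$ and $V$
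are fixed. Write $l=\min\{r,\rank(M)\}$ and let $P$ be either $GM$ or
$MH$. Then $\rank(P)=l$ almost surely, and for all $y\ge0$ and $x>0$,
$$\Prob\{1/\|P^+\|\le y\}\le y\sqrt l\,\|M^+\|/\sigma,\qquad
\Prob\{\|P^+\|\ge x\sqrt l\,\|M^+\|/\sigma\}\le 1/x .$$
\end{theorem}

\begin{proof}
By transposition it suffices to treat $P=MH$. Let $T$ consist of $l$
orthonormal columns from the range of $M^T$, and let $J$ consist of the
first $l$ columns of $I_r$. The $l\times l$ matrix $A=T^THJ/\sigma$ is a
fixed matrix plus a standard Gaussian one. Since $T^T=T^TM^+M$, we have
$A=T^TM^+PJ/\sigma$, and (\ref{eqsv}) gives
\begin{equation}\label{eqred}
\sigma_l(A)\le\sigma_l(P)\,\|M^+\|/\sigma .
\end{equation}
Clearly $\rank(P)\le l$, and almost surely $\sigma_l(A)>0$, in which case
$\rank(P)=l$ and $1/\|P^+\|=\sigma_l(P)$. Now (\ref{eqred}) and Theorem
\ref{thsq} give the first bound. The second one is the case
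$y=\sigma/(x\sqrt l\,\|M^+\|)$.
\end{proof}

Gaussian elimination with no pivoting (GENP) requires well conditioned
leading blocks. We obtain the bounds of \cite[Corollary 4.1]{PQ12} for
them in the same way as in that paper, now with the constant $1$.

\begin{corollary}\label{coblk}
Under the assumptions of Theorem \ref{thprod} let
$1\le j\le\min\{m,n,r\}$, and let $P_j$ be the leading $j\times j$ block
of $P$. Let $M_j$ consist of the first $j$ columns of $M$ if $P=GM$, and
of its first $j$ rows if $P=MH$. If $\rank(M_j)=j$, then $P_j$ is almost
surely nonsingular and
$\Prob\{1/\|P_j^{-1}\|\le y\}\le y\sqrt j\,\|M_j^+\|/\sigma$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thprod} to $M_j$, taking the first $j$ rows of $G$ or
the first $j$ columns of $H$ as the multiplier.
\end{proof}


\section{Approximate bases for leading singular spaces}\label{slra}

Following the proof of \cite[Theorem 5.2]{PQ12}, we also see that a
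randomized product lies near a basis of a leading singular space.

\begin{corollary}\label{colra}
Suppose $A\in\mathbb R^{m\times n}$, $1\le\rho\le\rank(A)$,
$H\in\mathcal G_{0,1}^{n\times\rho}$, and $x>0$. Let $S\Sigma T^T$ be the
SVD of $A$ truncated to its $\rho$ largest singular values, and write
$X=\Sigma T^TH$. Then $\|AH-SX\|\le\sigma_{\rho+1}(A)\|H\|$ and
$\|X\|\le\|A\|\,\|H\|$. The $\rho\times\rho$ matrix $X$ is almost surely
nonsingular, and
$\Prob\{\|X^{-1}\|\ge x\sqrt\rho/\sigma_\rho(A)\}\le1/x$.
\end{corollary}

\begin{proof}
The two norm bounds hold because $AH-SX=(A-S\Sigma T^T)H$ and
$\|\Sigma T^T\|=\|A\|$. For the other claims apply Theorem \ref{thprod}
to $M=\Sigma T^T$, which has rank $\rho$ and satisfies
$\|M^+\|=1/\sigma_\rho(A)$.
\end{proof}

\begin{remark}
In \cite[Theorem 5.2]{PQ12} the factor $\sqrt\rho$ is printed in the
denominator. It belongs in the numerator, as the case $A=I_\rho$ and
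Remark \ref{resharp} show.
\end{remark}


\section{Conclusions}\label{sconcl}

The estimate behind Gaussian preprocessing follows from two observations.
A rotation of one Gaussian column against an independent copy preserves
the distribution of a matrix $A$, and the characteristic polynomial of
$AA^T$ is quadratic in that column. Neither observation depends on the
mean of $A$, which explains why all shifts obey the bound known for the
centered case. The rotation does use independent Gaussian entries, and so
our proof does not cover the circulant and Toeplitz multipliers tested in
\cite{PQ12}.

\bigskip

\noindent{\bf\LARGE Appendix}
\appendix

\section{The number of singular values in an interval}\label{sall}

The same count applies to all singular values at once and at every level.
It gives an analogue, with the best constant, of the density of states
bound proved for symmetric matrices in \cite[Theorem 1]{APSSS17}.

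\begin{theorem}
Suppose $A$ is as in Theorem \ref{thsq} and $0\le\alpha<\beta$. Then
$$\E\,\#\{j:\alpha<\sigma_j(A)<\beta\}\le(\beta-\alpha)\sqrt n .$$
\end{theorem}

\begin{proof}
Keep the notation of Section \ref{sgauss} and write
$$f_j(\theta)=\max\{\alpha,\min\{\sigma_j(A_\theta),\beta\}\},\qquad
j=1,\dots,n.$$
The determinant in the proof of Lemma \ref{ledesc} equals
$\prod_j(\sigma_j(A_\theta)^2-t^2)$. Its factors are Lipschitz in $\theta$
by (\ref{eqsv}), and so a common zero of $p$ factors has multiplicity at
least $p$. Hence, for all but finitely many $t\in(\alpha,\beta)$, at most
four pairs $(j,\theta)$ with $0\le\theta<2\pi$ satisfy $f_j(\theta)=t$.
As in the lemma it follows that
$$\sum_{k=0}^{N-1}\sum_{j=1}^n
\big(f_j(k\delta)-f_j(k\delta+\delta)\big)_+\le2(\beta-\alpha).$$
As in (\ref{equp}), the variable
$D_N=\|{\bf g}\|\sum_j(f_j(0)-f_j(\delta))_+/\delta$ therefore has mean
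at most $(\beta-\alpha)\sqrt n/\pi$.

The singular values of $A$ are almost surely positive and distinct,
because $\det A$ and the discriminant of the characteristic polynomial of
$A^TA$ are nonzero polynomials in the entries of $Z$. Fix such a matrix
$Z$ and unit singular vectors with $A{\bf v}_j=\sigma_j(A){\bf u}_j$.
A simple eigenvalue of a smooth symmetric family $W(\theta)$, with a unit
eigenvector ${\bf v}$, is differentiable and has derivative
${\bf v}^TW'(\theta){\bf v}$. For $W(\theta)=A_\theta^TA_\theta$ this
gives $f_j'(0)=({\bf v}_j^T{\bf w})({\bf u}_j^T{\bf h})$ whenever
$\alpha<\sigma_j(A)<\beta$. Every such $j$ contributes $1/\pi$ to the
mean of $\liminf_N D_N$ over ${\bf g}$ and ${\bf h}$, and the other terms
are nonnegative. Integrate over $Z$ and apply Fatou's lemma.
\end{proof}


\end{document}
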